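\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\textbf{A Finite-Dimensional Proof of the Limit Theorem for M-Estimates in Unstable AR($p$) Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorem of Sohrabi and Zarepour for M-estimates in an autoregression whose roots lie on the unit circle. It covers real and complex roots of any multiplicity and innovations attracted to a stable law of any index $0<\alpha\le2$. One step-function approximation reduces the problem to a computation with characteristic functions. No functional limit theorem, point process or weak convergence theorem for stochastic integrals is used. Several formulas in the original description of the limit are corrected.
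\end{abstract}

\section{Introduction}
Let $\{X_t\}$ be the autoregression
\begin{equation}\label{model}
\phi(B)X_t=\epsilon_t\quad(t\ge1),\qquad \phi(z)=1-\phi_1z-\cdots-\phi_pz^p,
\end{equation}
where $BX_t=X_{t-1}$. We study the estimation of $\Phi=(\phi_1,\ldots,\phi_p)^\intercal$ when all zeros of $\phi$ have modulus one and the innovations may have infinite variance.

For finite variance, Chan and Wei (1988) found the limit law of the least squares estimate by splitting the series into components attached to $1$, to $-1$ and to each conjugate pair of roots. Least squares with roots near the circle was studied by Jeganathan (1991), by van der Meer, Pap and van Zuijlen (1999) in complex coordinates, and by Buchmann and Chan (2013) through the Jordan form.

For infinite variance, Knight (1989) treated M-estimates in the random walk, and Davis, Knight and Liu (1992) treated stationary autoregressions. Chan and Zhang (2012) obtained the least squares limit in unstable models. Sohrabi and Zarepour (2015), cited below as SZ, gave the corresponding theorem for M-estimates.

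The argument in SZ handles the three kinds of root separately. It rests on point process convergence, a joint functional limit theorem in the manner of Resnick and Greenwood (1979), and a convergence result of Paulauskas and Rachev (1998). Estimates for oscillating sums are taken from Chan and Wei and from Jeganathan, and the cross products between different roots are referred to Chan and Zhang.

None of these results is needed here. In complex coordinates, each regressor is a power $\lambda^t$ of a root times a slowly changing amplitude. We hold the amplitudes constant on $M$ blocks of time. The score and the design matrix then become polynomials in finitely many partial sums, and every oscillating term carries a geometric sum that makes it negligible. The error of the approximation has to be small only in $L^2[0,1]$, which follows from characteristic functions and a maximal inequality.

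The individual devices have precedents. The decomposition is a complex form of that of Chan and Wei, as in van der Meer et al. Step approximation of integrands underlies general theorems such as those of Kurtz and Protter (1991), and Cremers and Kadelka (1986) deduce convergence of integral functionals from finite-dimensional convergence. Stable limits of trigonometric sums appear in Kl\"uppelberg and Mikosch (1993). Lemma~\ref{L3} is the truncation behind the inequality of Lenglart (1977), and the final convexity argument is that of Hjort and Pollard (1993, Lemma 2). The contribution is to combine them so that one approximation covers all roots, all multiplicities and all cross products.

Section 2 gives the assumptions and the limit process. Section 3 states the theorem and compares it with the version printed in SZ. Section 4 concludes, and Appendix A contains the whole proof.

\section{Preliminaries}
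The initial values $X_{1-p},\ldots,X_0$ may be zero, or any random variables independent of the innovations. Write $\mathbf X_t=(X_t,\ldots,X_{t-p+1})^\intercal$. An M-estimate $\hat\Phi$ is a measurable choice of minimizer, when one exists, of
\[
\beta\mapsto\sum_{t=p+1}^n\rho(X_t-\beta^\intercal\mathbf X_{t-1}).
\]

\begin{assumption}
(A1) The loss $\rho$ is convex and has two derivatives. We write $\psi=\rho'$.
\end{assumption}
\begin{assumption}
(A2) The variable $\psi(\epsilon_1)$ has mean zero and finite variance $\sigma^2$.
\end{assumption}
\begin{assumption}
(A3) The mean $\mu=\E\psi'(\epsilon_1)$ is finite and nonzero, and $\psi'$ is Lipschitz with constant $k_0$.
\end{assumption}
\begin{assumption}
(A4) The $\epsilon_t$ are i.i.d., and for some $a_n\to\infty$ the sums $a_n^{-1}(\epsilon_1+\cdots+\epsilon_n)$ converge in distribution to a nondegenerate stable law of index $\alpha\in(0,2]$.
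\end{assumption}

Conditions A1--A3 are those of SZ, and convexity makes $\mu$ positive. Condition A4 is their relation (2.2) at the single time $t=1$. It holds for every symmetric law in a stable domain of attraction. It also holds in the asymmetric cases they mention, namely $\alpha<1$, and $\alpha>1$ with mean zero. The stable law has characteristic function $e^{-\kappa(u)}$, where $\kappa$ is continuous, $\kappa(0)=0$ and $\Re\kappa(u)=c_0|u|^\alpha$ with $c_0>0$.

As in SZ, the characteristic polynomial is
\begin{equation}\label{factor}
\phi(z)=(1-z)^r(1+z)^s\prod_{k=1}^l(1-2z\cos\theta_k+z^2)^{d_k}
=\prod_{\lambda\in\U}(1-\lambda z)^{m_\lambda},
\end{equation}
where the $\theta_k\in(0,\pi)$ are distinct, $\U=\{1,-1,e^{\pm\ii\theta_1},\ldots,e^{\pm\ii\theta_l}\}$, and $r$, $s$ or $l$ may be zero. For $0\le t\le1$, let $S_n(t)$ and $W_n(t)$ be the vectors with coordinates
\begin{equation}\label{sums}
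S_{n,\lambda}(t)=a_n^{-1}\sum_{k=1}^{[nt]}\lambda^{-k}\epsilon_k,\qquad
W_{n,\lambda}(t)=n^{-1/2}\sum_{k=1}^{[nt]}\lambda^{k-1}\psi(\epsilon_k),\qquad\lambda\in\U.
\end{equation}

We now describe their limit. If $\E\epsilon_1^2<\infty$, the central limit theorem and convergence of types show that $\sqrt n/a_n$ has a finite limit $\gamma$. If $\E\epsilon_1^2=\infty$, set $\gamma=0$. Put
\[
\tau=\E[\gamma\epsilon_1\psi(\epsilon_1)],\qquad
K_0(u,v)=\kappa(u)+\tau uv+\tfrac12\sigma^2v^2\quad(u,v\in\mathbb R).
\]
For $\mathbf u,\mathbf v\in\mathbb C^{\U}$, define
\begin{equation}\label{K}
K(\mathbf u,\mathbf v)=\lim_{n\to\infty}\frac1n\sum_{k=1}^n
K_0\Big(\Re\sum_\lambda u_\lambda\lambda^{-k},\ \Re\sum_\lambda v_\lambda\lambda^{k-1}\Big).
\end{equation}
Let $(S,W)$ be the c\`adl\`ag L\'evy process with
\begin{equation}\label{levy}
\E\exp\Big\{\ii\Re\sum_\lambda\big(u_\lambda S_\lambda(t)+v_\lambda W_\lambda(t)\big)\Big\}
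=e^{-tK(\mathbf u,\mathbf v)}.
\end{equation}
Lemma~\ref{L2} shows that the limit \eqref{K} and this process exist.

The following properties can be read from \eqref{levy}. The process $S$ is $\alpha$-stable, $W$ is a Brownian motion in the filtration of $(S,W)$, and replacing $\lambda$ by $\bar\lambda$ conjugates $S_\lambda$ and $W_\lambda$. The $W_\lambda$ with $\Im\lambda\ge0$ are independent. The real ones have variance $\sigma^2t$, and the others have independent real and imaginary parts of variance $\sigma^2t/2$. When the innovations have infinite variance, $\tau=0$ and $S$ is independent of $W$.

\section{The limiting distribution for AR($p$)}
List the following $p$ rational functions in the order shown, repeating the last group for each $(\theta,d)=(\theta_k,d_k)$:
\begin{equation}\label{list}
\begin{gathered}
(1-z)^{-j}\quad(j=r,\ldots,1),\qquad (1+z)^{-j}\quad(j=s,\ldots,1),\\
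z^a(1-2z\cos\theta+z^2)^{-j}\quad\big((j,a)=(1,0),(1,1),\ldots,(d,0),(d,1)\big).
\end{gathered}
\end{equation}
For each $h$ in the list, $\phi h$ is a real polynomial of degree less than $p$. Let $\x_t$, which depends on $n$, be the vector with entries
\[
(\phi h)(B)X_t/b_{n,j},\qquad b_{n,j}=n^{j-1/2}a_n.
\]
The numerators are the Chan--Wei components, written $u_t(j)$, $v_t(j)$ and $y_{t-a}(j)$ in SZ. Following that paper, we denote by $G_n\Q$ the matrix of the map $\mathbf X_t\mapsto\x_t$. It is invertible (see Appendix A), and $(\Q^\intercal G_n^\intercal)^{-1}(\hat\Phi-\Phi)$ minimizes the convex function
\begin{equation}\label{An}
A_n(q)=\sum_{t=p+1}^n\big[\rho(\epsilon_t-q^\intercal\x_{t-1})-\rho(\epsilon_t)\big].
\end{equation}

Write $Vf(t)=\int_0^tf(u)\,du$. For $1\le i,j\le m_\lambda$, put
\[
Z_{\lambda,j}=V^{j-1}S_\lambda,\qquad
C_\lambda(i,j)=\int_0^1Z_{\lambda,i}\overline{Z_{\lambda,j}}\,dt,\qquad
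I_\lambda(j)=\int_0^1Z_{\lambda,j}(t-)\,dW_\lambda(t).
\]
The real roots contribute the matrices and column vectors
\begin{equation}\label{real}
\begin{aligned}
\Gamma&=\mu\big(C_1(i,j)\big)_{i,j=r,\ldots,1},&
\mathcal F&=\big(I_1(j)\big)_{j=r,\ldots,1},\\
\Upsilon&=\mu\big(C_{-1}(i,j)\big)_{i,j=s,\ldots,1},&
\mathcal H&=\big(I_{-1}(j)\big)_{j=s,\ldots,1}.
\end{aligned}
\end{equation}
For $\lambda=e^{\ii\theta_k}$, set $c=(1-\bar\lambda^2)^{-1}=\lambda/(2\ii\sin\theta_k)$. For $1\le i,j\le d_k$ and $a,b\in\{0,1\}$, define
\begin{equation}\label{complex}
\begin{aligned}
(\Lambda_k)_{2i-1+a,\,2j-1+b}&=2\mu\Re\big(c^i\bar c^{\,j}\lambda^{b-a}C_\lambda(i,j)\big),\\
(\mathcal G_k)_{2j-1+a}&=2\Re\big(c^j\lambda^{-a}I_\lambda(j)\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{T}
Assume \eqref{model}, \eqref{factor} and A1--A4. Then $\Gamma,\Upsilon,\Lambda_1,\ldots,\Lambda_l$ are almost surely positive definite, an M-estimate exists with probability tending to one, and every M-estimate satisfies
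\begin{equation}\label{main}
(\Q^\intercal G_n^\intercal)^{-1}(\hat\Phi-\Phi)\dto
\big((\Gamma^{-1}\mathcal F)^\intercal,(\Upsilon^{-1}\mathcal H)^\intercal,
(\Lambda_1^{-1}\mathcal G_1)^\intercal,\ldots,(\Lambda_l^{-1}\mathcal G_l)^\intercal\big)^\intercal.
\end{equation}
\end{theorem}

\noindent The proof is in Appendix A.

\begin{example}
Let $\phi(z)=1-2z\cos\theta+z^2$, $\lambda=e^{\ii\theta}$ and $w=\int_0^1S_\lambda(t-)\,dW_\lambda(t)$. Then $\x_t=\mathbf X_t/b_{n,1}$, and inverting the $2\times2$ matrix in \eqref{complex} gives
\[
n^{1/2}a_n\begin{pmatrix}\hat\phi_1-2\cos\theta\\ \hat\phi_2+1\end{pmatrix}
\dto\frac{2}{\mu\int_0^1|S_\lambda|^2\,dt}
\begin{pmatrix}\Re w\\-\Re(\lambda w)\end{pmatrix}.
\]
\end{example}

\begin{remark}
Theorem~\ref{T} is Theorem 1 of SZ with its formulas corrected and no hypothesis added. Their processes $S$, $S^{(1)}$, $T_1-\ii T_2$ and $R_2+\ii R_1$ are our $S_1$, $S_{-1}$, $S_\lambda$ and $W_\lambda$. In their limits, $T_{1,t}(j-1)-\ii T_{2,t}(j-1)$ is to be read as $c^{j-1}Z_{\lambda,j}(t)$. With this dictionary, \eqref{real} and \eqref{complex} are their expressions, apart from the following points. Equation numbers in this list refer to SZ.
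\begin{enumerate}[(i)]
\item At the root $-1$ they integrate against $-W_1$, where $W_{-1}$ is required. For example, take $\phi(z)=1+z$, $\rho(x)=x^2/2$, $X_0=0$ and standard normal innovations. Then $2\sum_{t\le n}X_{t-1}\epsilon_t=\sum_{t\le n}\epsilon_t^2-X_n^2$, so $P(\hat\phi_1>-1)\to P(\chi_1^2<1)\approx0.68$. The printed limit is symmetric, because $W_1$ and $S_{-1}$ are independent.
\item Their series (7.1) for $(T_1,T_2)$ is computed with angles $k\theta/n$, whereas the model involves $k\theta$. The correct law is given by \eqref{levy} above. For $\theta=\pi/2$ and $\alpha<2$, the true coordinates use disjoint sets of innovations and are independent, while the coordinates of that series jump together.
\item The $j$th normalizing block in (7.18) should be $n^{j-1/2}a_n$ times the identity. Formulas (7.19) and (7.20) omit the factors $1/\sin^2\theta$ and $1/\sin\theta$, which their Example 1(i) does account for. In (7.19), $\lambda_{2i,2j-1}$ should be $\lambda_{2j,2i-1}$. The factor $\sigma$ should appear just once, and we include it in $W$; this also fixes the scale in their (2.7). For $\alpha=2$, $a_n$ must be the norming constant of A4 and not a tail quantile.
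\end{enumerate}
\end{remark}

\section{Conclusion}
The limit law of the M-estimate follows from the characteristic functions of the sums \eqref{sums} and one approximation in $L^2[0,1]$. The location of the roots enters that approximation only through a geometric sum. The values $\alpha<2$ and $\alpha=2$ are treated together, and the tails of the innovations are never estimated. The proof also shows that the limiting matrices are invertible and that the estimate is close to its linearization, two facts that SZ use without a full argument.

\section{Appendix A}
Besides basic facts on weak convergence and characteristic functions, we use two textbook results.
\begin{itemize}
\item Etemadi's inequality (Billingsley, 1995, Theorem 22.5): the partial sums $s_k$ of independent real variables satisfy $P(\max_{k\le n}|s_k|\ge3x)\le3\max_{k\le n}P(|s_k|\ge x)$.
\item Continuity of the It\^o integral: if predictable integrands tend to zero in $L^2[0,1]$ in probability, their integrals against a fixed Brownian motion tend to zero in probability.
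\end{itemize}
The supremum and $L^2$ norms on $[0,1]$ are written $\|\cdot\|_\infty$ and $\|\cdot\|_2$. For an integer $M\ge1$, put $\Pi_Mf(t)=f([Mt]/M)$. Let $\mathcal I_k$ be the $\sigma$-field generated by the initial values and $\epsilon_1,\ldots,\epsilon_k$.

\begin{lemma}\label{L1}
Uniformly for $(u,v)$ in bounded subsets of $\mathbb R^2$,
\[
n\Big(1-\E\exp\big\{\ii u\epsilon_1/a_n+\ii v\psi(\epsilon_1)/\sqrt n\big\}\Big)\to K_0(u,v).
\]
\end{lemma}

\begin{proof}
Characteristic functions of weakly convergent laws converge locally uniformly. On taking logarithms, the case $v=0$ follows from A4 and the case $u=0$ from the central limit theorem. Now let $(u_n,v_n)\to(u,v)$ and put
\[
f_n=\sqrt n\,(e^{\ii u_n\epsilon_1/a_n}-1),\qquad
g_n=\sqrt n\,(e^{\ii v_n\psi(\epsilon_1)/\sqrt n}-1).
\]
The expression in the lemma, at $(u_n,v_n)$, equals $-\sqrt n\,\E f_n-\sqrt n\,\E g_n-\E f_ng_n$. So it suffices to prove $\E f_ng_n\to-\tau uv$.

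We have $\E|f_n|^2=-2\Re(\sqrt n\,\E f_n)\to2\Re\kappa(u)$. If $\sqrt n/a_n\ge\delta>0$ along a subsequence, Fatou's lemma with $u_n=1$ gives $\delta^2\E\epsilon_1^2\le2c_0$. Hence $\sqrt n/a_n\to\gamma$ in the infinite variance case as well. Thus $f_n$ is bounded in $L^2(P)$ and converges pointwise to $\ii u\gamma\epsilon_1$, so it converges weakly in $L^2(P)$ to that limit. By dominated convergence, $g_n\to\ii v\psi(\epsilon_1)$ in $L^2(P)$. Therefore $\E f_ng_n\to-\tau uv$.
\end{proof}

\begin{lemma}\label{L2}
The process \eqref{levy} exists, and the finite-dimensional distributions of $(S_n,W_n)$ converge to those of $(S,W)$. Moreover, $\|S_n\|_\infty=O_p(1)$, and $\|S_n-\Pi_{M_n}S_n\|_2\pto0$ whenever $M_n\to\infty$.
\end{lemma}

\begin{proof}
Denote the $k$th summand in \eqref{K} by $e_k$. It is a continuous function of the point $(\lambda^k)_{\lambda\in\U}$ of a torus. As in Weyl's equidistribution argument, the Stone--Weierstrass theorem makes $(e_k)$ a uniform limit of linear combinations of sequences $(\omega^k)$ with $|\omega|=1$. These have Ces\`aro limits, so $K$ exists. It is continuous at the origin because $K_0$ is.

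Let $t_n'\le t_n$ tend to $t'$ and $t$ in $[0,1]$. By Lemma~\ref{L1}, the increment of $(S_n,W_n)$ over $(t_n',t_n]$ has characteristic function
\begin{equation}\label{incr}
\prod_{nt_n'<k\le nt_n}\Big(1-\frac{e_k+o(1)}n\Big)\to e^{-(t-t')K(\mathbf u,\mathbf v)},
\end{equation}
where $o(1)$ is uniform in $k$. By L\'evy's continuity theorem each $e^{-tK}$ is a characteristic function, so $K$ is the exponent of a L\'evy process. Since increments are independent, the finite-dimensional distributions converge.

By \eqref{incr} and compactness of $[0,1]$, every sequence from the family $\{S_n(t):n\ge1,\ 0\le t\le1\}$ has a subsequence that converges in distribution. The family is therefore tight, and Etemadi's inequality in each real coordinate gives $\|S_n\|_\infty=O_p(1)$.

Finally, let $\xi_n=S_n-\Pi_{M_n}S_n$. The case $t'=t$ of \eqref{incr} gives $\xi_n(t)\pto0$ for each $t$. In the bound
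\[
\|\xi_n\|_2^2\le\big(1+4\|S_n\|_\infty^2\big)\int_0^1\min\{1,|\xi_n(t)|^2\}\,dt,
\]
the expectation of the integral thus tends to zero by bounded convergence.
\end{proof}

\begin{lemma}\label{L3}
Let $g(\epsilon_1)$ have mean zero and finite variance, and let $h_{nk}$ be complex and $\mathcal I_{k-1}$-measurable. If $\sum_{k\le n}|h_{nk}|^2\pto0$, then $\sum_{k\le n}h_{nk}g(\epsilon_k)\pto0$.
\end{lemma}

\begin{proof}
Multiply $h_{nk}$ by the indicator of $\sum_{i\le k}|h_{ni}|^2\le1$. With probability tending to one, this changes no term. The new terms are orthogonal, so their sum has second moment at most $\E g^2(\epsilon_1)\,\E\min\{1,\sum_k|h_{nk}|^2\}$, which tends to zero.
\end{proof}

\noindent\textbf{Proof of Theorem 1: complex coordinates.}
Index the coordinates of $\mathbb C^p$ by the pairs $(\lambda,j)$ with $1\le j\le m_\lambda$. Put
\[
Y_k(\lambda,j)=\frac{\phi(B)}{(1-\lambda B)^j}X_k,\qquad
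\y_k=\big(Y_k(\lambda,j)/b_{n,j}\big)_{\lambda,j}.
\]
For $\lambda=e^{\ii\theta}$ with $0<\theta<\pi$ and $a\in\{0,1\}$, partial fractions give
\[
\frac{z^a}{(1-2z\cos\theta+z^2)^j}
=\frac{c^j\lambda^{-a}}{(1-\lambda z)^j}+\frac{\bar c^{\,j}\lambda^{a}}{(1-\bar\lambda z)^j}
+\text{fractions of lower order}.
\]
Since $b_{n,i}/b_{n,j}\to0$ for $i<j$, it follows that
\begin{equation}\label{change}
\x_k=\Theta_n\y_k,\qquad\Theta_n\to\Theta,
\end{equation}
for nonrandom matrices $\Theta_n$. Up to the order of coordinates, $\Theta$ is block diagonal. It has a block $1$ for each $(\pm1,j)$, and a block with rows $(c^j\lambda^{-a},\bar c^{\,j}\lambda^a)$, $a=0,1$, for each conjugate pair and each $j$. The latter has determinant $|c|^{2j}(\lambda-\bar\lambda)\ne0$, so $\Theta$ is invertible. The fractions $(1-\lambda z)^{-j}$ are linearly independent. Hence so are the functions \eqref{list}, and $G_n\Q$ is invertible.

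Define the amplitude $Z_n$ by
\[
Z_{n,\lambda,j}(t)=\lambda^{-[nt]}\,Y_{[nt]}(\lambda,j)/(n^{j-1}a_n).
\]
For $k\ge1$ we have $Y_k(\lambda,j)-\lambda Y_{k-1}(\lambda,j)=Y_k(\lambda,j-1)$, where $Y_k(\lambda,0)=\epsilon_k$. Therefore $Z_{n,\lambda,1}=Z_{n,\lambda,1}(0)+S_{n,\lambda}$, and
\[
Z_{n,\lambda,j}(t)=Z_{n,\lambda,j}(0)+\frac1n\sum_{k=1}^{[nt]}Z_{n,\lambda,j-1}(k/n)\qquad(j\ge2).
\]
Here $Z_n(0)\to0$, and the last term is within $2\|Z_{n,\lambda,j-1}\|_\infty/n$ of $VZ_{n,\lambda,j-1}(t)$. For $f=(f_\lambda)$, write $\V f=(V^{j-1}f_\lambda)_{\lambda,j}$. Induction on $j$ and Lemma~\ref{L2} give
\begin{equation}\label{amp}
\|Z_n-\V S_n\|_\infty\pto0,\qquad\|Z_n\|_\infty=O_p(1),\qquad
\max_{0\le k\le n}|\x_k|=O_p(n^{-1/2}).
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem 1: the design matrix and the score.}
Let $C$ be the block diagonal matrix with blocks $C_\lambda$, and let $I=(I_\lambda(j))_{\lambda,j}$. With $*$ denoting conjugate transpose, we show that
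\begin{equation}\label{joint}
\Big(\sum_{k=1}^n\y_{k-1}\y_{k-1}^*,\ \sum_{k=1}^n\y_{k-1}\psi(\epsilon_k)\Big)\dto(C,I).
\end{equation}
For a c\`adl\`ag path $\zeta$ in $\mathbb C^p$, let $\Psi_n(\zeta)$ consist of the matrix and the vector with entries
\[
\int_0^1(\lambda\bar\nu)^{[nt]}\zeta_{\lambda,i}(t)\overline{\zeta_{\nu,j}(t)}\,dt
\qquad\text{and}\qquad
\int_0^1\zeta_{\lambda,j}(t-)\,dW_{n,\lambda}(t).
\]
For $\zeta$ adapted to $(S,W)$, define $\Psi(\zeta)$ in the same way, with $\mathbf 1\{\lambda=\nu\}$ in place of $(\lambda\bar\nu)^{[nt]}$ and $W$ in place of $W_n$. Then \eqref{joint} says exactly that $\Psi_n(Z_n)\dto\Psi(\V S)$.

We approximate $\V f$ by the step function $\V_Mf=\Pi_M\V\Pi_Mf$. Its value on $[\ell/M,(\ell+1)/M)$ is a fixed linear function of $f(0),f(1/M),\ldots,f(\ell/M)$. Also,
\begin{equation}\label{step}
\|\V_Mf\|_\infty\le p\|f\|_\infty,\qquad
\|\V f-\V_Mf\|_2\le p\big(\|f-\Pi_Mf\|_2+\|f\|_\infty/M\big).
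\end{equation}
Indeed, a coordinate with $j=1$ has error $f_\lambda-\Pi_Mf_\lambda$. For $j\ge2$, the function $V^{j-1}f_\lambda$ is Lipschitz with constant $\|f\|_\infty$, and it is uniformly within $\|f-\Pi_Mf\|_2$ of $V^{j-1}\Pi_Mf_\lambda$.

Fix $M$ and take $\zeta=\V_MS_n$. The entries of $\Psi_n(\zeta)$ are
\begin{gather*}
\sum_{\ell=0}^{M-1}\zeta_{\lambda,i}(\tfrac\ell M)\overline{\zeta_{\nu,j}(\tfrac\ell M)}
\int_{\ell/M}^{(\ell+1)/M}(\lambda\bar\nu)^{[nt]}\,dt,\\
\sum_{\ell=0}^{M-1}\zeta_{\lambda,j}(\tfrac\ell M)
\big[W_{n,\lambda}(\tfrac{\ell+1}M)-W_{n,\lambda}(\tfrac\ell M)\big].
\end{gather*}
The integral equals $1/M$ if $\lambda=\nu$. Otherwise it is $O(1/n)$, because the geometric sums of $\lambda\bar\nu$ are bounded. So the entries are polynomials, with convergent coefficients, in the real and imaginary parts of $(S_n,W_n)$ at $M$ fixed times. By Lemma~\ref{L2},
\[
\Psi_n(\V_MS_n)\dto\Psi(\V_MS)\qquad(n\to\infty).
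\]

The paths of $S$ are bounded and almost everywhere continuous, so $\|S-\Pi_MS\|_2\to0$ as $M\to\infty$. By \eqref{step} and continuity of the It\^o integral, $\Psi(\V_MS)\pto\Psi(\V S)$. Convergence in distribution is metrizable, so we can choose $M_n\to\infty$ slowly enough that $M_n/n\to0$ and
\[
\Psi_n(\V_{M_n}S_n)\dto\Psi(\V S).
\]

It remains to replace $\V_{M_n}S_n$ by $Z_n$. By \eqref{amp}, \eqref{step} and Lemma~\ref{L2}, the difference $\Delta_n=Z_n-\V_{M_n}S_n$ satisfies $\|\Delta_n\|_\infty=O_p(1)$ and $\|\Delta_n\|_2\pto0$. The matrix entries thus change by $o_p(1)$, by the Cauchy--Schwarz inequality. A vector entry changes by
\[
n^{-1/2}\sum_{k=1}^n\lambda^{k-1}\Delta_{n,\lambda,j}(\tfrac kn-)\,\psi(\epsilon_k),
\]
and $\Delta_n(\frac kn-)$ is $\mathcal I_{k-1}$-measurable. Since $\Delta_n$ is constant on all but at most $M_n$ of the intervals $[(k-1)/n,k/n)$,
\[
\frac1n\sum_{k=1}^n|\Delta_n(\tfrac kn-)|^2
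\le\|\Delta_n\|_2^2+\frac{M_n}n\|\Delta_n\|_\infty^2\pto0.
\]
By Lemma~\ref{L3} this change is also $o_p(1)$, and \eqref{joint} follows.

\medskip
\noindent\textbf{Proof of Theorem 1: nonsingularity.}
For every $w\in\mathbb C$, the operator $V-w$ is injective on $L^2[0,1]$. Indeed, if $Vf=wf$, then $g=Vf$ solves $g=wg'$ with $g(0)=0$, so $g=0$ and $f=g'=0$. By factorization, every nonzero polynomial in $V$ is injective.

Now $C_\lambda$ is the Gram matrix of $S_\lambda,VS_\lambda,\ldots,V^{m_\lambda-1}S_\lambda$. It can therefore be singular only if $S_\lambda=0$ almost everywhere, and then $S_\lambda(1/2)=0$ by right continuity. But $|\Re\lambda^k|^\alpha\ge(\Re\lambda^k)^2$, and the latter has Ces\`aro limit at least $1/2$. By \eqref{levy},
\[
\big|\E e^{\ii u\Re S_\lambda(1/2)}\big|\le e^{-c_0|u|^\alpha/4}\qquad(u\in\mathbb R),
\]
so $\Re S_\lambda(1/2)$ has a density. Hence $C$ is almost surely positive definite, and so is $\mu\Theta C\Theta^*$. Multiplying out the blocks of $\Theta$ gives \eqref{real} and \eqref{complex}:
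\begin{equation}\label{blocks}
\mu\Theta C\Theta^*=\operatorname{diag}(\Gamma,\Upsilon,\Lambda_1,\ldots,\Lambda_l),\qquad
\Theta I=(\mathcal F^\intercal,\mathcal H^\intercal,\mathcal G_1^\intercal,\ldots,\mathcal G_l^\intercal)^\intercal.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem 1: the minimizer.}
Put
\[
\mathcal D_n=\sum_{k=p+1}^n\x_{k-1}\x_{k-1}^\intercal\psi'(\epsilon_k),\qquad
\mathcal P_n=\sum_{k=p+1}^n\x_{k-1}\psi(\epsilon_k).
\]
The derivative of $(\psi')^2$ is at most $2k_0\psi'$ in absolute value almost everywhere. Thus $\psi'(x)^2\le\psi'(0)^2+2k_0|\psi(x)-\psi(0)|$, and $\psi'(\epsilon_1)$ has finite variance. By \eqref{amp}, $\sum_k|\x_{k-1}|^4=O_p(1/n)$. Lemma~\ref{L3} therefore lets us replace $\psi'(\epsilon_k)$ by $\mu$ in $\mathcal D_n$, with error $o_p(1)$. The terms with $k\le p$ in \eqref{joint} are also $o_p(1)$. From \eqref{change} and \eqref{joint} we obtain
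\[
(\mathcal D_n,\mathcal P_n)\dto(\mu\Theta C\Theta^*,\Theta I).
\]
So the least eigenvalue $\eta_n$ of $\mathcal D_n$ converges in distribution to an almost surely positive variable. The vector $q_n=\mathcal D_n^{-1}\mathcal P_n$ is defined with probability tending to one, and by \eqref{blocks} it converges in distribution to the right side of \eqref{main}.

Taylor's formula and A3 give, for all $q$,
\[
\big|A_n(q)+q^\intercal\mathcal P_n-\tfrac12q^\intercal\mathcal D_nq\big|
\le\frac{k_0}6|q|^3\sum_{k=1}^n|\x_{k-1}|^3.
\]
Hence, for each $\delta>0$,
\[
\inf_{|q-q_n|=\delta}A_n(q)-A_n(q_n)
\ge\frac{\eta_n\delta^2}2-\frac{k_0}3(|q_n|+\delta)^3\sum_{k=1}^n|\x_{k-1}|^3.
\]
The last term is $O_p(n^{-1/2})$ by \eqref{amp}, so the right side is positive with probability tending to one. On that event, convexity gives $A_n(q)>A_n(q_n)$ whenever $|q-q_n|\ge\delta$. Then $A_n$ attains its minimum, and all its minimizers lie within $\delta$ of $q_n$. Thus $(\Q^\intercal G_n^\intercal)^{-1}(\hat\Phi-\Phi)-q_n\pto0$, which proves \eqref{main}. \hfill$\square$

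\end{document}
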